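# Sequential Halving under Constrained Regret: A Short Proof of the SHPRR Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

In Best Arm Identification (BAI) under a regret budget, the number of samples an elimination algorithm can afford depends on which arms it has kept. Nouli, Sentenac, and Schiffer (2026) showed that regret-rationed Sequential Halving on $K$ arms nevertheless fails with probability at most $7\log_2(K)^2\exp(-\Gamma/(8\log_2(K)^2))$, where $\Gamma$ is an explicit function of the budgets and the gaps. We give a short proof of this theorem. It uses one concentration event and one induction, which shows that the gap of a surviving arm never exceeds twice the gap of an eliminated arm. The resulting bound, $\min\{1,\,2K\log_2(K)\exp(-\Gamma/8)\}$, implies the original one on every instance and requires no minimum budget. The argument also covers elimination by cumulative empirical means.

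## 1 Introduction

Sequential Halving (SH) identifies the best of $K$ arms by repeatedly sampling the active arms and discarding the empirically worse half (Karnin et al. 2013). When only pulls are counted, the length of every phase is known in advance. This is no longer true when the learner must also limit its realized regret against a baseline. Poor survivors exhaust the regret budget quickly, a short phase gives noisy estimates, and noisy estimates can leave poor survivors.

Nouli et al. (2026) introduced this setting together with Sequential Halving with Proportional Regret Rationing (SHPRR). To prove their main theorem, they control the *average* gap of the survivors. For each target phase, they first count how many good arms are conserved, then handle a transition phase, and then bound the drift of the better survivors. A separate argument protects the best arm. Altogether, the proof uses five families of events, six propositions, and three lemmas, two of which take union bounds over subsets of arms.

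Two observations make these steps unnecessary. i) *A union bound over all arms is affordable:* it costs a factor $K$, which the logarithmic factor in the exponent of the target bound more than absorbs. ii) *Estimation errors do not accumulate:* when all estimates are accurate, a survivor can be compared with an eliminated arm directly, in the phase where that arm was dropped.

Our contributions are as follows. We prove the main theorem of Nouli et al., with its constants, from Hoeffding's lemma, Ville's inequality, and a two-step induction. The proof also yields their structural proposition, drops their minimum-budget hypothesis, and improves the exponential rate by a factor $\log_2(K)^2$. Finally, we extend the bound to the cumulative estimator used in their experiments, which their analysis does not cover.

## 2 Related Work

*Analyses of Elimination Methods:* Audibert et al. (2010) analyze Successive Rejects through a union bound over arms and phases. For SH, Karnin et al. (2013) avoid a factor $K$ by applying Markov's inequality to the number of arms that overtake the best one, and Zhao et al. (2023) track how many near-optimal arms survive. Jamieson and Talwalkar (2016) instead analyze SH deterministically, given envelopes on all estimation errors. We borrow this envelope viewpoint. Phase lengths are fixed in their setting, whereas our envelope must also guarantee that each phase lasts long enough.

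*Probabilistic Tools:* Our concentration lemma is a standard line-crossing inequality, which goes back to Ville (1939) and Hoeffding (1963); see Howard et al. (2020). Trading a prefactor against an exponent through $\min\{1,x\}\le x^{\rho}$ is also classical (Gallager 1965).

*BAI with Resource and Regret Constraints:* Li and Cheung (2024) ration nonnegative resources across the phases of SH and obtain bounds with a prefactor of order $K\log K$. The closest work is Nouli et al. (2026), which contains the only earlier proof of the theorem that we know. The model, the algorithm, the complexity term, and the idea of bounding phase lengths through the gaps of the survivors are theirs. We replace the argument that controls those gaps, and we use none of their intermediate results.

## 3 Problem Setting

We adopt the model and the simplifying conventions of Nouli et al. (2026).

### 3.1 Bandit Model

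There are $K=2^L$ arms, with $L\ge1$. Pulls of arm $i$ give independent rewards from a distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$, where $\mu_1>\mu_2\ge\dots\ge\mu_K$. The gaps are $\Delta_i=\mu_1-\mu_i$, and we set $\Delta_{2K}=1$.

**Realized baseline regret.** A baseline mean $\mu_0\le\mu_1$ is known. A pull with reward $r$ incurs regret $\mu_0-r$, which may be negative.

**Constraints and objective.** The learner has a budget of $T\ge1$ pulls and a budget $B$ on its accumulated regret. It recommends an arm $\phi$ and seeks to make $\mathbb P(\phi\ne1)$ small.

### 3.2 Phase-Rationed Sequential Halving

Each phase $q=1,\dots,L$ is assigned in advance $T/L$ pulls and a regret quota $B^{(q)}>0$. The regret quotas are arbitrary. Phase $q$ starts from a set $S^{(q)}$ of $n_q=K/2^{q-1}$ arms, with $S^{(1)}=\{1,\dots,K\}$, and samples them in round-robin order until a quota binds. As in the original theorem, a safety margin allows the last cycle to be completed, so all active arms receive the same random number $t_q$ of pulls.

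The $n_q/2$ arms with the largest empirical means *in that phase* form $S^{(q+1)}$, with ties broken arbitrarily. The final set is $S^{(L+1)}=\{\phi\}$.

We use only one property of the stopping rule:

> **(S)** Phase $q$ does not end before it has made $T/L$ pulls or the regret accumulated within it has reached $B^{(q)}$.

Carrying unused budget forward only enlarges the quotas, so it preserves (S).

## 4 Structural Properties of SH

**The original guarantee.** Let $d_q=\Delta_{n_q/4+1}$ for $q<L$, and let $d_L=\Delta_2$. Note that $0<d_q\le\Delta_{n_q}\le\Delta_{2n_q}\le 1$. Define

$$
\underline\tau_q=\min\left\{\frac{T}{n_qL},\ \frac{B^{(q)}}{6n_q\Delta_{2n_q}}\right\},
\qquad
\Gamma=\min_{1\le q\le L}\underline\tau_q\,d_q^2 .
$$

This is the quantity $\Gamma_{2,R}$ of Nouli et al. Their main result (their Theorem 4.1) states that if $\Gamma\ge 8L^2\log(4e)$, then

$$
\mathbb P(\phi\neq1)\le 7L^2e^{-\Gamma/(8L^2)}. \tag{1}
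$$

**A bound on every survivor.** Our structural property compares the arms that remain with the arms that have left. All proofs are given in the Supplementary Material below.

**Proposition 4.1 (Survivor Comparison).** *With probability at least $1-2KL\,e^{-\Gamma/8}$, for every $q=1,\dots,L+1$,*

$$
\Delta_j\le2\Delta_i\qquad\text{for all } j\in S^{(q)} \text{ and all arms } i\notin S^{(q)}. \tag{2}
$$

Either $S^{(q)}=\{1,\dots,n_q\}$, or some arm $i\le n_q$ lies outside $S^{(q)}$. In both cases, (2) implies

$$
\max_{j\in S^{(q)}}\Delta_j\le2\Delta_{n_q}. \tag{3}
$$

Applied to the final set, this controls the probability of error.

**Theorem 4.1.** *For every instance and every allocation of the regret budget,*

$$
\mathbb P(\phi\ne1)\ \le\ \min\left\{1,\ 2KL\,e^{-\Gamma/8}\right\}\ \le\ 4e^{-\Gamma/(8L)}. \tag{4}
$$

*In particular, (1) holds, without any condition on $\Gamma$.*

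The structural result of Nouli et al. (their Proposition 4.1) follows as well. It bounds the average gap of every $S^{(q)}$, $q\le L$, by $3\Delta_{2n_q}$, except with probability $3L^2e^{-\Gamma/(8L^2)}$. This is trivial for $L=1$. For $L\ge2$, it follows from (3) and the second inequality in (4), since $4\le3L^2$.

To compare rates, suppose that the pull quota attains the minimum in every $\underline\tau_q$, and let $H_2=\max_{k\ge2}k/\Delta_k^2$. Then $\Gamma\ge T/(4LH_2)$. The first bound in (4) therefore gives an exponent of order $T/(LH_2)$, as in the classical analysis of SH, while (1) gives order $T/(L^3H_2)$.

**Remark 4.1.** The safety margin is not essential. Suppose that a phase starts a new cycle exactly when that cycle is certain to fit within both quotas. Then Proposition 4.1 and (4) hold with $\Gamma-1$ in place of $\Gamma$. Since $4e^{1/8}<7$, bound (1) holds unchanged.

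## 5 SHPRR with Cumulative Estimates

SHPRR takes $B^{(q)}$ proportional to $n_q^\alpha$, for some $\alpha\in[0,1]$, and carries unused budget forward. Theorem 4.1 covers both features. The implementation of Nouli et al. also ranks arms using all their past rewards. Under the conventions of Section 3, this estimator has the same guarantee.

**Theorem 5.1.** *Proposition 4.1 and Theorem 4.1 remain true if each elimination uses the empirical means of all rewards observed so far.*

## 6 Conclusion

The guarantee for regret-rationed SH follows from a single invariant: no survivor has more than twice the gap of an eliminated arm. The invariant makes the next phase cheap enough to be accurate, and an accurate phase preserves the invariant. We do not address lower bounds, so the intrinsic complexity of the problem is not settled here.

---

# Supplementary Material

## A Proof of the Main Theorem

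We first deduce Theorem 4.1 from Proposition 4.1. At $q=L+1$, inequality (3) reads $\Delta_\phi\le2\Delta_1=0$, which forces $\phi=1$. This gives the first inequality in (4).

For the second, note that $\min\{1,x\}\le x^{1/L}$ for all $x\ge0$. Moreover, $2L\le2^L=K$, so $2KL\le4^L$. Hence

$$
\min\left\{1,\ 2KL\,e^{-\Gamma/8}\right\}\le\left(4^Le^{-\Gamma/8}\right)^{1/L}=4e^{-\Gamma/(8L)}\le7L^2e^{-\Gamma/(8L^2)}. \qquad\blacksquare
$$

### A.1 Proof of Proposition 4.1

We need one helper lemma, proved in Section A.2.

**Lemma A.1.** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$, and let $M(t)=\sum_{s=1}^t(X_s-\mu)$. For all real $\varepsilon,\tau>0$,*

$$
\mathbb P\big(\exists t\ge0:\ |M(t)|>\varepsilon\max\{t,\tau\}\big)\le2e^{-2\tau\varepsilon^2}.
$$

Draw all rewards in advance. For each phase $q$ and each arm $i$, active or not, let $X_{q,i,1},X_{q,i,2},\dots$ be fresh independent samples from $\nu_i$. The $s$-th pull of arm $i$ in phase $q$, if it takes place, returns $X_{q,i,s}$. Write $M_{q,i}(t)=\sum_{s=1}^t(X_{q,i,s}-\mu_i)$ and define

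$$
\mathcal G=\left\{|M_{q,i}(t)|\le\frac{d_q}{4}\max\{t,\underline\tau_q\}\ \text{ for all } q,\ i,\ t\right\}.
$$

Lemma A.1 with $\varepsilon=d_q/4$ and $\tau=\underline\tau_q$, together with a union bound over the $KL$ pairs $(q,i)$, gives $\mathbb P(\mathcal G)\ge1-2KL\,e^{-\Gamma/8}$.

The rest is deterministic. On $\mathcal G$, we prove (2) by induction on $q$. It is vacuous for $q=1$. Suppose that (2), and hence (3), holds for some $q\le L$.

**Step 1: the phase lasts at least $\underline\tau_q$ cycles.** Suppose that $t_q<\underline\tau_q$. Then the phase makes $n_qt_q<T/L$ pulls. At any moment of the phase, an arm $j\in S^{(q)}$ has been pulled some number $s<\underline\tau_q$ of times. By $\mu_0\le\mu_1$, inequality (3), and the event $\mathcal G$, the regret of these pulls is

$$
s(\mu_0-\mu_j)-M_{q,j}(s)\ \le\ \underline\tau_q\left(2\Delta_{n_q}+\frac{d_q}{4}\right)\ \le\ \frac94\,\underline\tau_q\Delta_{2n_q}\ \le\ \frac{3B^{(q)}}{8n_q}.
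$$

Summing over the $n_q$ active arms, the regret of the phase never exceeds $\frac38B^{(q)}$. Neither quota is reached, which contradicts (S).

Hence $t_q\ge\underline\tau_q$. On $\mathcal G$, every empirical mean used in the elimination is therefore within $d_q/4$ of its true mean.

**Step 2: the elimination preserves (2).** Let $j$ be an arm of largest gap in $S^{(q+1)}$. It suffices to show that $\Delta_j\le2\Delta_i$ for every arm $i$ eliminated in phase $q$, since the induction hypothesis covers the arms eliminated earlier. This is trivial if $j=1$, so let $j\ne1$.

Then $\Delta_j\ge d_q$. For $q=L$, this holds because $d_L=\Delta_2$. For $q<L$, it holds because $S^{(q+1)}$ contains $n_q/2\ge n_q/4+1$ arms, one of which must have index at least $n_q/4+1$.

The empirical mean of $j$ is at least that of $i$, so Step 1 gives

$$
\Delta_j-\Delta_i=\mu_i-\mu_j\le\frac{d_q}{2}\le\frac{\Delta_j}{2}.
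$$

Thus $\Delta_j\le2\Delta_i$, and (2) holds for $q+1$. $\blacksquare$

### A.2 Proof of the Helper Lemma

We use two classical facts.

- *Hoeffding's lemma (Hoeffding 1963).* If $X\in[0,1]$ has mean $\mu$, then $\mathbb E\,e^{\lambda(X-\mu)}\le e^{\lambda^2/8}$ for all real $\lambda$.
- *Ville's inequality (Ville 1939).* If $(Z_t)$ is a nonnegative supermartingale with $Z_0=1$, then $\mathbb P(\exists t: Z_t\ge a)\le1/a$ for all $a>0$.

By the first fact with $\lambda=4\varepsilon$, the process $Z_t=\exp(4\varepsilon M(t)-2\varepsilon^2t)$ is a nonnegative supermartingale with $Z_0=1$. If $M(t)>\varepsilon\max\{t,\tau\}$, then $M(t)>\varepsilon(t+\tau)/2$, and so $Z_t>e^{2\tau\varepsilon^2}$. By the second fact, this happens for some $t$ with probability at most $e^{-2\tau\varepsilon^2}$. The same argument applies to $-M(t)$. $\blacksquare$

## B Proof of the Extensions

This section is not needed for the main theorem.

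### B.1 Proof of Remark 4.1

A pull incurs regret at most $1$. Under the modified rule, a phase therefore ends after $t_q$ cycles only if $n_q(t_q+1)>T/L$ or its regret exceeds $B^{(q)}-n_q$.

The claimed bounds are trivial if $\Gamma\le1$, so assume $\Gamma>1$. Then

$$
\underline\tau_q>1,\qquad(\underline\tau_q-1)d_q^2\ge\Gamma-1,\qquad B^{(q)}\ge6n_q\underline\tau_q\Delta_{2n_q}\ge6n_q\Gamma>6n_q .
$$

Repeat Section A.1 with $\underline\tau_q-1$ in place of $\underline\tau_q$. The event $\mathcal G$ now fails with probability at most $2KL\,e^{-(\Gamma-1)/8}$. In Step 1, if $t_q<\underline\tau_q-1$, then $n_q(t_q+1)<T/L$ and the regret is at most $\frac38B^{(q)}<B^{(q)}-n_q$, so the phase could not have ended. Step 2 and the deduction of (4) are unchanged. $\blacksquare$

### B.2 Proof of Theorem 5.1

Draw a single reward sequence for each arm $i$, to be used across all phases, and let $M_i(t)$ be its centered partial sums. Define $\mathcal G$ with $M_i$ in place of $M_{q,i}$. The union bound did not use independence between phases, so again $\mathbb P(\mathcal G)\ge1-2KL\,e^{-\Gamma/8}$.

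At the end of phase $q$, every active arm has $N_q=t_1+\dots+t_q$ samples, with $N_0=0$. In Step 1, suppose that $N_q<\underline\tau_q$. Then $n_qt_q<T/L$, and the first $s\le t_q$ pulls of an active arm $j$ in phase $q$ incur regret

$$
s(\mu_0-\mu_j)-M_j(N_{q-1}+s)+M_j(N_{q-1})\ \le\ \underline\tau_q\left(2\Delta_{n_q}+\frac{d_q}{2}\right)\ \le\ \frac{5B^{(q)}}{12n_q}.
$$

Summing over the active arms contradicts (S). Hence $N_q\ge\underline\tau_q$, and the cumulative empirical mean of every active arm is within $d_q/4$ of its true mean. Step 2 and the deduction of (4) are unchanged. $\blacksquare$
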